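# The Minimum Convergence Time of Decentralized Learning under Interference Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many collision-free transmission slots decentralized federated learning (DFL) needs to reach an approximate stationary point of a smooth nonconvex objective. Existing designs tune the mixing matrix of one learning algorithm against an upper bound on its convergence time, which leaves the minimum unknown. We determine this minimum over all algorithms and all schedules, up to logarithmic factors, for every connected bidirected topology and every symmetric interference graph. The answer is a reduction to mean estimation: learning is as hard as the hardest of a family of one-shot averaging problems, each weighted by how often it must be solved. For geometric networks with a guard zone, we obtain a closed form in the hop distances and node degrees, together with a polynomial-time design that attains it. For general $n$-node networks, the best polynomial-time approximation ratio is $n^{1/2\pm o(1)}$ unless NP = ZPP. At high accuracy, asymmetric link activation and broadcasting together save at most a polylogarithmic factor on any topology, whereas randomizing the schedule can save a factor of nearly $\sqrt n$.

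## 1 Introduction

In *decentralized federated learning (DFL)* [14], the nodes of a network train a common model by exchanging vectors with their neighbors. In a wireless network these exchanges interfere. The natural measure of training time is then the number of *collision-free transmission slots* used before convergence [11].

Several works reduce this number by designing the mixing matrix of a fixed learning algorithm. Nguyen and He [17] recently did so for stochastic gradient push (SGP) [2], which permits directed activated graphs. They minimize an upper bound that is exponential in the diameter of the activated graph, and report savings of 11–45% over symmetric designs.

Comparisons between designs leave three basic questions open. How many slots does a given network require? Can a schedule close to this minimum be found efficiently? How much can asymmetry save?

We answer these questions under the smoothness, variance and heterogeneity assumptions of [17], in a communication model that contains theirs. Our lower bound allows arbitrary randomized algorithms, unbounded messages and a scheduler that sees everything. Our matching algorithm sends one model-sized vector per transmission and draws its schedule independently of the data.

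### 1.1 Related Works

**Communication design for DFL.** MATCHA [23] samples matchings, and BASS [11] samples collision-free sets of broadcasters. Naderializadeh [16] studies the latency of gradient exchanges in geometric networks. These works and [17] analyze particular algorithms.

**Optimal decentralized algorithms.** The lower bounds in [15, 20, 24] hold on suitably chosen graphs. Tyurin and Richtárik [22] and Tyurin [21] obtain near-optimal times on every graph with link delays or link bandwidths, respectively. Their links do not interfere, and their lower bounds concern zero-respecting algorithms. They assume smoothness only of the global objective, so that with heterogeneous data every step pays for the largest distance or the smallest cut. To our knowledge, no earlier result gives the optimal time on every topology when the schedule must be chosen under interference constraints.

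**Variance reduction and oracle lower bounds.** Our algorithm uses the recursive gradient differences and normalized steps of SPIDER [7] (see also SARAH [18]), nested as in SNVRG [25]. Our hard instance uses the gated chain and radial clipping of Carmon et al. [4], and places the noise at the front of the chain as in Arjevani et al. [1].

The closest construction is that of Peng, Tang and Jia [19] for finite sums with exact oracles. They hide each direction of a chain weakly in all components, and balance the cost of one stage against the number of stages. We use both ideas. We add a prior derived from the network by duality, a conditioning step that makes any such prior usable, and a mask that keeps heterogeneity bounded along the whole chain.

**Aggregation scheduling.** Gandhi et al. [9] show that the time to aggregate data from all nodes of a radio network is hard to approximate within $n^{1-\delta}$. In our result this time is only an additive term. Our hardness proof adapts their approach and the graph products of [5] to the leading term.

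### 1.2 Summary of Contributions

1) We characterize the minimum convergence time of every network through one-shot mean estimation, including the dependence on gradient noise and heterogeneity (Theorem 3.1).

2) We give an algorithm that attains this time using bidirected trees, which bounds the benefit of asymmetry. We also show that schedules fixed in advance can be polynomially slower than the optimum (Corollaries 4.4 and 4.5).

3) For geometric networks with a guard zone, we derive a closed form and a near-optimal polynomial-time design (Theorem 5.1).

4) For general networks, we show that the exponent of the best polynomial-time approximation ratio is $1/2$ (Theorem 5.2).

**Roadmap.** Section 2 sets up the problem and Section 3 states the characterization. Section 4 gives the algorithm, Section 5 treats closed forms and computation, and Section 6 concludes. **Proofs are in Appendices A.1–A.2.**

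## 2 Background and Problem Formulation

Logarithms are base 2. The letters $c,C$ denote positive absolute constants that may change between occurrences. The notation $\tilde\Theta$ hides powers of $\log n$ only.

### 2.1 Learning Objective

The base topology $G=(V,E)$ is connected and bidirected, with $n\ge2$ nodes. Node $i$ holds $f_i:\mathbb R^d\to\mathbb R$, and the global objective is $f=\frac1n\sum_if_i$. We assume $f(0)-\inf f\le F_0$.

Let $\Delta$ be the diameter of $G$, and let $\bar\Delta=\min_o\frac1n\sum_i\operatorname{dist}(i,o)$ be the mean distance to a best center. Let $d_i$ be the degree of $i$, counting $i$ itself, and let $D=\max_id_i$.

### 2.2 Assumptions for Convergence

1. (Smoothness) Each $\nabla f_i$ is $L$-Lipschitz.
2. (Bounded variance) An oracle call by node $i$ at $x$ returns an unbiased estimate of $\nabla f_i(x)$ with variance at most $\sigma^2$, using fresh randomness.
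3. (Bounded heterogeneity) $\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\zeta^2<\infty$ for all $x$.

### 2.3 Cost Model

Let $\mathcal F$ be the family of link sets that may be active in one slot. We require two properties.

- (F1) $\mathcal F$ contains every single link and is closed under taking subsets.
- (F2) If the links of $M\in\mathcal F$ have distinct transmitters, then reversing all of them gives a member of $\mathcal F$.

The main example is the *broadcast model* of [11, 17], with a bidirected interference graph $(V,E_I)$, $E_I\supseteq E$. Links with a common transmitter are compatible. Links $(i,j)$ and $(k,l)$ with $i\ne k$ are compatible if and only if $i\ne l$, $j\ne k$ and $(i,l),(k,j)\notin E_I$. These conditions force $j\neq l$ and are invariant under reversal, so (F2) holds. Matchings and interference-free networks are also examples.

A schedule *gathers* a set $S$ at a node $r$ if every $i\in S\setminus\{r\}$ has a path to $r$ whose links are active in strictly increasing slots. Let $A$ be the least number of slots in which $V$ can be gathered at some node. A spanning tree gives $A\le n-1$.

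### 2.4 Design Objective

In each slot, every node makes up to $K$ adaptive oracle calls. A scheduler then selects and announces a member of $\mathcal F$, and messages cross its links. After the last slot, one node outputs $\hat x$.

The nodes know the network and the problem parameters, and they may share random bits. Messages and local processing are unrestricted. The scheduler may see all functions and all node states.

Let $T^*(\epsilon)$ be the least number of slots in which, in every dimension $d$, some algorithm guarantees $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon$ on all instances satisfying the assumptions.

**Remark:** The criterion of [17] evaluates the average of the local models at a uniformly random iteration. This point can be delivered to one node in $A$ further slots, so our lower bounds apply to that criterion after subtracting $A$. Noise enters our bounds only through $\sigma^2/K$, so $\sigma=0$ describes the case of free computation.

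### 2.5 Motivating Example

On a complete graph in the broadcast model, only one node transmits per slot. Any strongly connected activated graph therefore costs $n$ slots per iteration.

However, after $a$ steps of length $\sqrt\epsilon/L$, each local gradient has changed by at most $a\sqrt\epsilon$. By sampling nodes, the average change can be estimated within $\sqrt\epsilon$ in about $\min\{a^2,n\}$ slots. This is needed once every $a$ steps, which suggests a cost per step of $\max_a\min\{a^2,n\}/a=\sqrt n$. We show that this accounting gives the right answer on every network.

## 3 Convergence Analysis

Put $u=\mathbf 1/n\in\mathbb R^n$ and $\nu=\sigma^2/(Kn\epsilon)$. For an integer $\tau\ge1$, let $\mathcal W_\tau$ be the set of weight vectors $w\in\mathbb R^n$ whose support can be gathered at some node in $\tau-1$ slots. For $a\in(0,\infty]$, define

$$
\mathcal Q_\epsilon(a)=\{\Gamma\succeq0:\ \max_i\Gamma_{ii}\le a^2,\ \operatorname{tr}\Gamma\le n\zeta^2/\epsilon\},
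$$

$$
R_\tau(w,\Gamma)=(w-u)^\top\Gamma(w-u)+\frac{n\nu}{\tau}\|w\|^2 .
$$

If the nodes hold vectors with Gram matrix $\epsilon\Gamma$, and each averages $K\tau$ noisy samples of its vector, then $\epsilon R_\tau$ is the mean squared error of the $w$-weighted sum as an estimate of their average.

**Definition 1.** The *estimation time* $\tau_\epsilon(a)$ is the least $\tau$ such that, for every $\Gamma\in\mathcal Q_\epsilon(a)$, some $w\in\mathcal W_\tau$ has $R_\tau(w,\Gamma)\le1$. Set

$$
\Lambda_\epsilon=\sup_{20\le a<\infty}\frac{\tau_\epsilon(a)}a,\qquad
\Phi(\epsilon)=\tau_\epsilon(\infty)+\Lambda_\epsilon\frac{LF_0}{\epsilon}.
$$

The estimation time is nondecreasing in $a$. Both it and $\Phi$ are nonincreasing in $\epsilon$.

**Theorem 3.1.** For every $G$, every $\mathcal F$ satisfying (F1)–(F2), and every $0<\epsilon\le\min\{LF_0,\zeta^2/400\}$,

$$
T^*(c\epsilon)\ge c\,\Phi(\epsilon)
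\qquad\text{and}\qquad
T^*(\epsilon)\le C\,\Phi\!\left(\frac{c\,\epsilon}{\log^2n}\right).
$$

**Corollary 3.2.** If $\epsilon\le c\min\{LF_0,\zeta^2/n^2\}$, then $c\,\Phi(\epsilon)\le T^*(\epsilon)\le C\log^4n\cdot\Phi(\epsilon)$, and

$$
T^*(\epsilon)=\tilde\Theta\!\left(A+\Lambda_\epsilon\frac{LF_0}\epsilon\right).
$$

If also $\sigma=0$, the factor $\log^4n$ improves to $\log^2n$, and $\Lambda_\epsilon$ depends only on $(G,\mathcal F)$.

**Remark:** The two bounds in Theorem 3.1 differ by a polylogarithmic factor in accuracy. Corollary 3.2 converts this into a polylogarithmic factor in time. In its regime, $\Lambda_\epsilon$ is the number of slots that one gradient step's worth of progress costs on the network.

## 4 Communication Schedule Design

### 4.1 Design Algorithm

We first turn a gathering schedule into a two-way protocol with short messages.

**Lemma 4.1.** Suppose $S$ can be gathered at $o$ in $s$ slots. Then there is a tree on which $o$ can receive any prescribed linear combination of vectors held in $S$ in $s$ slots. On the reversed tree, $o$ can send a vector to all of $S$ in $s$ slots. Every message is one vector.

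**Definition 2.** An *$(a,s)$-sampler at accuracy $\epsilon$*, rooted at $o$, is a random $w\in\mathbb R^n$ with two properties. Its support can always be gathered at $o$ in $s$ slots. Moreover,

$$
\mathbb E\Big\|\sum_iw_iv_i-\bar v\Big\|^2+\frac{2\sigma^2}{Ks}\,\mathbb E\|w\|^2\le40\epsilon \tag{1}
$$

for all vectors $v_i$, with mean $\bar v$, such that $\max_i\|v_i\|\le a\sqrt\epsilon$ and $\frac1n\sum_i\|v_i-\bar v\|^2\le4\zeta^2$.

In Definition 1, the weights and the collecting node may depend on $\Gamma$. Randomization removes both dependencies.

**Lemma 4.2.** If $\epsilon\le\zeta^2/400$, there are a node $o$ and an integer $\rho\le2\tau_\epsilon(20)\log n$ such that, for every $a\in[20,\infty]$, an $(a,2\tau_\epsilon(a)+\rho)$-sampler at accuracy $\epsilon$ rooted at $o$ exists.

The algorithm uses the parameters

$$
h=\lceil\log n\rceil,\quad \epsilon'=\frac{\epsilon}{(80(h+1))^2},\quad \eta=\frac{\sqrt\epsilon}{4L},\quad N=\Big\lceil\frac{32LF_0}\epsilon\Big\rceil,
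$$

with $a_\ell=20(h+1)2^\ell$ for $0\le\ell<h$ and $a_h=\infty$.

> **Algorithm 1: Multiscale tree sampling**
>
> **Input:** $(a_\ell,s_\ell)$-samplers at accuracy $\epsilon'$ for $\ell=0,\dots,h$, with a common root $o$.
>
> Set $x_0=0$. For $t=0,\dots,N-1$:
>
> 1. Let $\ell$ be the largest integer at most $h$ such that $2^\ell$ divides $t$. Draw a fresh $w$ from sampler $\ell$ using the shared random bits. If $\ell<h$, put $t'=t-2^\ell$.
> 2. The root sends $x_t$, and also $x_{t'}$ if $\ell<h$, to the support of $w$. Each node $i$ in the support averages $Ks_\ell$ oracle calls at each received point $x$, obtaining $\hat g_i(x)$.
> 3. The root collects the weighted sum and sets
> $$g_t=\begin{cases}\sum_iw_i\hat g_i(x_t),&\ell=h,\\ g_{t'}+\sum_iw_i\big(\hat g_i(x_t)-\hat g_i(x_{t'})\big),&\ell<h.\end{cases}$$
> 4. Set $x_{t+1}=x_t-\eta g_t/\|g_t\|$, or $x_{t+1}=x_t$ if $g_t=0$.
>
> **Output:** $x_t$, with $t$ uniform among the indices satisfying $\|g_t\|\le\frac2N\sum_{k<N}\|g_k\|$.

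### 4.2 Algorithm Analysis

**Theorem 4.3.** Algorithm 1 achieves $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon$ within $5\big(s_h+N\sum_{\ell=0}^h2^{-\ell}s_\ell\big)$ slots.

**Corollary 4.4 (Benefit of asymmetry).** Consider the broadcast model under the condition of Corollary 3.2. Some algorithm that activates a bidirected graph in every iteration, and addresses each transmission to a single receiver, converges in $O(\log^4n)\,T^*(\epsilon)$ slots. For $\sigma=0$ the factor is $O(\log^2n)$.

**Corollary 4.5 (Cost of a fixed schedule).** Consider the complete graph with $n\ge4$ in the broadcast model, with $\sigma=0$ and under the condition of Corollary 3.2. Every algorithm whose sequence of active link sets is deterministic and fixed in advance needs $\Omega(nLF_0/\epsilon)$ slots. In contrast, $T^*(\epsilon)=\tilde\Theta(n+\sqrt n\,LF_0/\epsilon)$.

**Remark:** Corollary 4.4 concerns the symmetry of the activated links. It does not assert that gossip with symmetric weights is optimal, and it is consistent with the constant-factor gains measured in [17]. Corollary 4.5 covers the periodic schedules of [17], whichever learning algorithm runs on them.

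## 5 Closed-form Convergence Time and Design Complexity

### 5.1 Geometric Networks

A *geometric network with guard zone* $\gamma\in(0,1]$ is an instance of the broadcast model whose nodes are points in the plane. Pairs within distance $1$ form $E$, and pairs within distance $1+\gamma$ form $E_I$. This is a fixed-range version of the protocol model [10]. The placement is arbitrary, provided $G$ is connected. Write $D_p=(\frac1n\sum_id_i^p)^{1/p}$.

**Theorem 5.1.** For a geometric network with a fixed guard zone, under the condition of Corollary 3.2,

$$
T^*(\epsilon)=\tilde\Theta\!\left(\Delta+D+\Psi\,\frac{LF_0}\epsilon\right),\qquad
\Psi=\bar\Delta+\frac{D_2}{\sqrt n}+\sqrt{D_{1/3}\,\nu}+\nu .
$$

Algorithm 1 attains this bound with samplers and schedules that can be generated in polynomial time. The constants depend only on $\gamma$.

**Remark:** The first term of $\Psi$ measures distance, the second contention, and the last computation. The third arises because contention limits how many nodes can pool their samples, and it contributes order $\epsilon^{-3/2}$ to $T^*$.

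For example, take $\sigma=0$ and a $\sqrt n\times\sqrt n$ grid in the unit square, with transmission range $r\in[2/\sqrt n,1]$. Then $\Psi=\Theta(1/r+r^2\sqrt n)$. The range $r=n^{-1/6}$ gives $\Psi=\Theta(n^{1/6})$, while both extreme ranges give $\Theta(\sqrt n)$.

### 5.2 General Networks

**Theorem 5.2.** Consider the broadcast model with $E_I=E$, $\sigma=0$ and $\epsilon\le c\min\{LF_0/n,\zeta^2/n^2\}$.

(a) With samplers and schedules generated in polynomial time, Algorithm 1 converges in $O\big((\bar\Delta+\sqrt n)\log^2n\cdot LF_0/\epsilon\big)$ slots. This is at most $O(\sqrt n\log^2n)\,T^*(\epsilon)$.

(b) For every fixed $\delta>0$, no polynomial-time algorithm approximates $T^*(\epsilon)$ within a factor $n^{1/2-\delta}$ on all graphs, unless NP = ZPP.

## 6 Conclusion

Up to logarithmic factors, the minimum convergence time of DFL under interference is determined by how quickly the network can estimate a mean at each level of relative precision. Randomized sampling at several time scales can give polynomial savings. At high accuracy, asymmetry cannot.

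These are worst-case results in high dimension for a known static network, and we have not evaluated the algorithm experimentally. The logarithmic gaps, the nearly homogeneous regime $\zeta^2<400\epsilon$, and directed base topologies are not resolved here.

## A Appendix

### A.1 Proof of Theorem 3.1

#### A.1.1 Main Theorem Proof

**Upper bound.** Run Algorithm 1 with the samplers of Lemma 4.2 at accuracy $\epsilon'$. We have $\rho\le40h\Lambda_{\epsilon'}$, and $\tau_{\epsilon'}(a_\ell)\le a_\ell\Lambda_{\epsilon'}$ for $\ell<h$. Lemma A.1(a) gives $2^{-h}\tau_{\epsilon'}(\infty)\le20\Lambda_{\epsilon'}$. Hence $2^{-\ell}s_\ell\le80(h+1)\Lambda_{\epsilon'}$ for all $\ell\le h$.

Since $N\le33LF_0/\epsilon$, Theorem 4.3 bounds the number of slots by

$$
C\big(\tau_{\epsilon'}(\infty)+(h+1)^2\Lambda_{\epsilon'}LF_0/\epsilon\big)\le C\,\Phi(\epsilon').
$$

**Lower bound.** Dividing all functions by $\sqrt\epsilon$, we may assume $\epsilon=1$. Then $LF_0\ge1$ and $\zeta\ge20$.

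Fix $a\in[20,\infty]$ and put $\tau=\tau_1(a)-1$. By Lemma A.1(a), $\tau\ge\tau_1(a)/2\geq 1$. By Definition 1, some $\Gamma_0\in\mathcal Q_1(a)$ has $R_\tau(w,\Gamma_0)>1$ for all $w\in\mathcal W_\tau$. Thus every set that can be gathered in $\tau-1$ slots is *uninformative* in the sense of Lemma A.2. Let $\Gamma\preceq\Gamma_0$ and $\kappa^2=u^\top\Gamma u\in[1/101,1/100]$ be given by that lemma.

A *block* is a tuple $(v_i)_{i\in V}$ of vectors in $\mathbb R^m$ such that the $m\times n$ matrix with columns $v_i$ has independent $N(0,\Gamma/m)$ rows. The block is *regular* if

$$
\|v_i\|\le2\sqrt{\Gamma_{ii}}\ \text{ for all }i,\qquad 0.9\kappa^2\le\|\bar v\|^2\le1.1\kappa^2 .
$$

The probability of regularity tends to 1 as $m\to\infty$.

*Step 1: The instance.* Suppose $a\le LF_0$, and let $J=\lfloor LF_0/a\rfloor$. Draw independent blocks $(v_{ij})_{i\in V}$ with means $\bar v_j$, for $j=1,\dots,J$.

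Fix a smooth nondecreasing $\psi$ that equals 0 on $(-\infty,1/4]$ and 1 on $[1/2,\infty)$. Let $\phi(z)=z/\sqrt{1+\|z\|^2}$. For $x=(x_1,\dots,x_J)\in(\mathbb R^m)^J$, put

$$
p_j=\langle\bar v_j,\phi(x_j)\rangle/\kappa,\qquad \psi_j=\psi(p_j),\qquad \psi_0=1,\qquad \omega_j=\psi_{j-1}\prod_{k=j}^J(1-\psi_k).
$$

With $\lambda=1/(1+4\|\psi'\|_\infty)$, define the chain and the masks by

$$
P(x)=\frac\lambda2\|x\|^2-\sum_{j=1}^J\psi_{j-1}(2+p_j),\qquad
H_i(x)=\sum_{j=1}^J\omega_j\langle v_{ij}-\bar v_j,\phi(x_j)\rangle .
$$

Let $\hat f_i=\kappa P-H_i$. Its oracle returns $\nabla\hat f_i(x)$ plus $N(0,\sigma^2I_m/m)$ noise in the coordinates of $x_b$, where $b=\max\{k\le J:\psi_{k-1}>0\}$.

Since $\sum_iH_i=0$, the average of the $\hat f_i$ is $\kappa P$. Suppose all blocks are regular. Then $b_i:=\max_j\|v_{ij}-\bar v_j\|\le2\sqrt{\Gamma_{ii}}+1$, so $b_i\le3a$ and $\frac1n\sum_ib_i^2\le9\zeta^2$. By Lemmas A.4 and A.5, for an absolute constant $C_1\ge1$, each $\hat f_i$ is $C_1a$-smooth and the heterogeneity is at most $(C_1\zeta)^2$. Therefore

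$$
f_i(x)=\frac a{C_1L}\,\hat f_i(Lx/a),
$$

with the oracle replies divided by $C_1$, satisfies Assumptions 1–3. Its initial gap is at most $4\kappa Ja/L\le F_0$. From now on we work with $\hat f_i$, in the rescaled variable.

*Step 2: A truncated run.* Consider an algorithm that uses $T\le J\tau-1$ slots. Treat the potential output of each node as a query in slot $T+1$. Divide time into consecutive phases of $\tau$ slots.

Fix a sequence in $\mathcal F^T$, and let the scheduler announce this sequence regardless of the data. In the *truncated run*, calls in phase $j$ are answered as if $\psi_k$ were identically zero for all $k\ge j$, both in $\hat f_i$ and in the choice of $b$.

In the truncated function, $\omega_j=\psi_{j-1}$ and $\omega_k=0$ for $k>j$. The terms containing $\bar v_j$ cancel, which leaves

$$
(\text{a function determined by blocks }1,\dots,j-1)\;-\;\psi_{j-1}\langle v_{ij},\phi(x_j)\rangle. \tag{2}
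$$

Fix a query by its node, its slot in phase $j$ and its position within that slot. We claim that, for each $k\ge j$ and all $m\ge CnK\tau$, this query satisfies

$$
\Pr[p_k\ge1/4]\le2\exp(-cm). \tag{3}
$$

For $k>j$, the query is independent of block $k$. Conditionally on the query, $p_k$ is a centered Gaussian of variance at most $1/m$, which gives (3).

For $k=j$, condition on the earlier blocks, the algorithm's random bits and the noise of earlier phases. These determine all states at the start of phase $j$, and they are independent of block $j$. Consider the calls of phase $j$ in the causal past of the query. Their nodes form a set $S$ that is gathered at the querying node in at most $\tau-1$ slots. Each node makes at most $K\tau$ of these calls. In chronological order, each call is determined by the replies to the preceding ones.

We simulate these replies with the information allowed in Lemma A.3. Consider a call by node $i$ at $x$.

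- If $\psi_{j-1}=0$, then also $\nabla\psi_{j-1}=0$, and the reply does not involve block $j$.
- Otherwise the noise $\xi$ lies in the coordinates of $x_j$. Put $y=\phi(x_j)$ and $\alpha=\psi_{j-1}/\sqrt{1+\|x_j\|^2}\in[0,1]$. By (2), the reply is a known function of the scalar $\langle v_{ij},y\rangle$ and the vector $\alpha v_{ij}-\xi$. This vector has the same conditional law as $\alpha(v_{ij}+\xi')+\sqrt{1-\alpha^2}\,\xi''$, where $\xi',\xi''$ are independent copies of $\xi$.

Each reply thus uses at most one linear measurement and one fresh noisy copy of $v_{ij}$. Taking $\phi(x_j)$ of the fixed query as the last measurement, Lemma A.3 gives (3).

*Step 3: Adaptive schedules.* Take a union bound in (3) over all sequences, queries and indices $k$. There are at most $|\mathcal F|^TnK(T+1)J$ cases, a number independent of $m$. Hence for large $m$, chosen independently of the algorithm, the following event has probability at least $1/2$: all blocks are regular, and in every truncated run each query in phase $j$ has $p_k<1/4$ for all $k\ge j$.

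At such a query, the true and truncated functions agree in a neighborhood, and the noise occupies the same coordinates. Use the same underlying noise variables in all runs. By induction on the calls, the actual run then coincides with the truncated run for the sequence that the scheduler selects. Its output therefore has $p_J<1/4$, and Lemma A.4 gives $\|\nabla f(\hat x)\|\ge c$.

By averaging, this happens with probability at least $1/2$ on some fixed regular instance. After decreasing $c$, we obtain

$$
T^*(c)\ge J\tau\ge\frac{LF_0\,\tau_1(a)}{4a}\qquad(20\le a\le LF_0). \tag{4}
$$

*Step 4: The additive term.* Take $a=\infty$ and one block. Let $f_i(x)=\frac L2\|x\|^2-\frac12\langle v_i,x\rangle$, with oracle $Lx-(v_i+\xi)/2$ and $\xi\sim N(0,\sigma^2I_m/m)$. For a regular block, Assumptions 1–3 hold, and the gap is $\|\bar v\|^2/(8L)\le F_0$.

For a fixed schedule of at most $\tau-1$ slots, the output depends on the block only through at most $K\tau$ noisy copies from each node of an uninformative set. Apply Lemma A.3 to the direction of $\hat x$, and take a union bound over schedules and output nodes. For large $m$, with probability at least $1/2$, the block is regular and the projection of $\bar v$ onto the span of $\hat x$ has norm below $\kappa/4$. Then

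$$
\|\nabla f(\hat x)\|^2=\|L\hat x-\bar v/2\|^2\ge\tfrac14\big(0.9-\tfrac1{16}\big)\kappa^2 .
$$

Hence $T^*(c)\ge\tau_1(\infty)/2$.

For $a>LF_0$ we have $LF_0\tau_1(a)/a\le\tau_1(\infty)$. Together with (4), this gives $\Phi(1)\le6\,T^*(c)$. ∎

#### A.1.2 Supporting Lemmas

To *test* with $\Gamma\in\mathcal Q_\epsilon(a)$ means to take $\tau=\tau_\epsilon(a)$ and some $w\in\mathcal W_\tau$ with $R_\tau(w,\Gamma)\le1$.

**Lemma A.1 (Bounds on the estimation time).** Let $\epsilon\le\zeta^2/400$ and $\tau_0=\tau_\epsilon(20)$.

(a) $\tau_0\ge\max\{2,\nu/2\}$ and $\tau_\epsilon(\infty)\le\max\{A+1,\lceil\nu\rceil\}\le n\tau_0$.

(b) Some ball $U$ in $G$, with center $o$ and radius $\rho\le2\tau_0\log n$, has at least $n/6$ nodes.

(c) If $\epsilon\le\zeta^2/(400n^2)$, the trace constraint is redundant for $a\le20n$. Moreover, $\tau_\epsilon(20n)\ge A+1$ and $\bar\Delta\le C\Lambda_\epsilon\log n$.

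*Proof.* Let $U_1,U_2$ be disjoint sets, each with more than $n/a$ nodes, where $a^2\le\zeta^2/\epsilon$. Test with $a^2(\mathbf 1_{U_1}\mathbf 1_{U_1}^\top+\mathbf 1_{U_2}\mathbf 1_{U_2}^\top)$. If $w$ vanished on $U_k$, then $R_\tau\ge a^2(|U_k|/n)^2>1$. So the support meets both sets, and

$$
\operatorname{dist}(U_1,U_2)\le2(\tau_\epsilon(a)-1). \tag{5}
$$

(a) Applying (5) to a balanced partition gives $\tau_0\ge2$. Testing with $400\,\mathbf 1\mathbf 1^\top$ gives $\mathbf 1^\top w\ge0.95$. Hence $\|w\|^2\ge1/(2n)$ and $\tau_0\ge\nu/2$. For the upper bound, take $w=u$ and use $A+1\le n$.

(b) We use ball growing [3, 13]. Put $s=2\tau_0$. Choose a remaining node, and let $B_k$ be the set of remaining nodes within distance $ks$ of it in $G$. Take the least $k$ with $|B_{k+1}|\le2|B_k|$, so that $k\le\log n$. Declare $B_k$ a cluster, remove $B_{k+1}$, and repeat.

The clusters contain at least $n/2$ nodes and are pairwise more than $s$ apart. If each had fewer than $n/6$ nodes, they could be divided into two groups of at least $n/6$ nodes each. This contradicts (5) with $a=20$.

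(c) The first claim holds because $na^2\le n\zeta^2/\epsilon$. Testing with $(20n)^2I$ forces every $w_i\ne0$, so $\tau_\epsilon(20n)\ge A+1$.

For $s\ge1$, let $\mu_s$ be the fraction of nodes at distance at least $s$ from $U$. If $\mu_s>0$, apply (5) to these nodes and $U$, with $a=20/\mu_s\le20n$. This gives $s\le40\Lambda_\epsilon/\mu_s$. Therefore $\bar\Delta\le\rho+\sum_{s=1}^n\mu_s\le C\Lambda_\epsilon\log n$. ∎

**Lemma A.2 (Conditioning the prior).** Let $\epsilon=1$, and fix $\tau$ and $\Gamma_0\succeq0$. Call $S$ *uninformative* if $R_\tau(w,\Gamma_0)\ge1$ for all $w$ supported in $S$, and suppose such a set exists. Define

$$
\Gamma=\Gamma_0-\frac{\Gamma_0uu^\top\Gamma_0}{u^\top\Gamma_0u+1/100},\qquad \kappa^2=u^\top\Gamma u .
$$

Then $0\preceq\Gamma\preceq\Gamma_0$ and $1/101\le\kappa^2\le1/100$. Furthermore, let $X\sim N(0,\Gamma)$, and let $Y_S$ consist of $K\tau$ copies of each $X_i$, $i\in S$, with independent $N(0,\sigma^2)$ noise. For every uninformative $S$, the variance of $\mathbb E[u^\top X\mid Y_S]$ is at most $\kappa^2/101$.

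*Proof.* First let $X\sim N(0,\Gamma_0)$. Gaussian conditional means are linear in the sample averages, so

$$
\operatorname{Var}(u^\top X\mid Y_S)=\min_{\operatorname{supp}w\subseteq S}R_\tau(w,\Gamma_0)\ge1 .
$$

Let $Z$ be $u^\top X$ plus independent $N(0,1/100)$ noise. Then $\Gamma=\operatorname{Cov}(X\mid Z)$, which gives $0\preceq\Gamma\preceq\Gamma_0$ and $\kappa^2\le1/100$.

The posterior variance of the mean given $Y_S$, under the prior $\Gamma$, equals

$$
\operatorname{Var}(u^\top X\mid Y_S,Z)=\big(100+1/\operatorname{Var}(u^\top X\mid Y_S)\big)^{-1}\ge1/101 .
$$

Thus $\kappa^2\ge1/101$. The posterior mean has variance at most $\kappa^2-1/101\le\kappa^2/101$. ∎

**Lemma A.3 (Hiding one block).** Let $(v_i)$ be a block and let $S$ be uninformative. A randomized procedure receives $K\tau$ copies of each $v_i$, $i\in S$, with independent $N(0,\sigma^2I_m/m)$ noise. It then adaptively chooses $y_1,\dots,y_Q$ in the unit ball, learning $(\langle y_q,v_i\rangle)_{i\in V}$ after each choice. If $m\ge CQ$, then

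$$
\Pr\big[\max_q|\langle y_q,\bar v\rangle|\ge\kappa/4\big]\le2\exp(-cm).
$$

*Proof.* Let $B$ be the matrix with columns $v_i$. Let $\hat B$ be its conditional mean given the copies, and let $B'=B-\hat B$. By Lemma A.2, the coordinates of $\hat Bu$ are independent centered Gaussians of variance at most $\kappa^2/(101m)$. The matrix $B'$ is independent of the copies and has i.i.d. centered Gaussian rows. Given the copies, measuring $B$ is equivalent to measuring $B'$.

Apply Gram–Schmidt to the $y_q$, choosing an arbitrary new direction when $y_q$ lies in the preceding span. This gives orthonormal vectors $z_1,\dots,z_Q$. Each $z_q$ is determined by the copies, the procedure's random bits and the earlier values $z_k^\top B'$. By rotation invariance, the numbers $z_q^\top B'u$ are i.i.d. centered Gaussians of variance at most $\kappa^2/m$. Finally,

$$
\max_q|\langle y_q,\bar v\rangle|\le\|\hat Bu\|+\Big(\sum_q(z_q^\top B'u)^2\Big)^{1/2}.
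$$

By the tail bound $\Pr[\chi^2_k\ge k+2\sqrt{kt}+2t]\le\exp(-t)$ of [12], each term is below $\kappa/8$ except with probability $\exp(-cm)$. ∎

**Lemma A.4 (The chain).** For regular blocks, $\|\nabla^2P\|\le C$ and $P(0)-\inf P\le4J$. Moreover, $\|\nabla P(x)\|\ge c$ whenever $p_J<1/2$.

*Proof.* The map $\phi$ and its first two derivatives are bounded independently of $m$. Hence $\nabla^2P$ is block tridiagonal with bounded blocks. Since $|p_j|<2$, we have $P\ge-4J$, while $P(0)=-2$.

Let $j$ be the first index with $p:=p_j<1/2$, so that $\psi_{j-1}=1$. Put $\theta=\bar v_j/\kappa$, $s=\sqrt{1+\|x_j\|^2}$ and $y=x_j/s$. The gradient with respect to $x_j$ is

$$
g=-\frac\beta s(\theta-py)+\lambda x_j .
$$

Here $\beta=1+\psi'(p)(2+p_{j+1})$ if $j<J$, and $\beta=1$ if $j=J$. In both cases $1\le\beta\le1/\lambda$. Let $s_0=\lambda^{-1/2}\ge2$. We have

$$
-\langle g,\theta\rangle=\frac\beta s(\|\theta\|^2-p^2)-\lambda sp,\qquad
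\langle g,y\rangle=\lambda\Big(s-\frac1s\Big)-\frac{\beta p}{s^3}.
$$

- If $p<-1/2$, the first expression is at least $\lambda/2$, because $|p|\le\|\theta\|$.
- If $|p|\le1/2$ and $s\le s_0$, it is at least $0.65/s_0-0.5/s_0$.
- If $s>s_0$, the second expression is at least $3/(4s_0)-1/(2s_0)$.

As $\|\theta\|\le\sqrt{1.1}$ and $\|y\|\le1$, each case gives $\|g\|\ge c$. ∎

**Lemma A.5 (The masks).** For regular blocks, $\|\nabla H_i\|\le Cb_i$ and $\|\nabla^2H_i\|\le Cb_i$ everywhere, with $C$ independent of $J$ and $m$.

*Proof.* Put $q_j=\langle v_{ij}-\bar v_j,\phi(x_j)\rangle$ and $q_{J+1}=0$. Consider independent trials with success probabilities $\psi_1,\dots,\psi_J$. Let $I$ be the last success, with $I=0$ if there is none. Then $\omega_j=\Pr[I=j-1]$, so $H_i=\mathcal H(\psi,q):=\mathbb E\,q_{I+1}$. This function is linear in $q$ and affine in each $\psi_k$.

Let $\pi_k=\prod_{t>k}(1-\psi_t)$. For $k<l$, let $\pi_{kl}$ be the same product with the factor $t=l$ omitted. If $I_k$ is the last success before $k$, then $\partial_k\mathcal H=\pi_k(q_{k+1}-\mathbb E\,q_{I_k+1})$, where $\partial_k=\partial/\partial\psi_k$. Therefore

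$$
|\partial_k\mathcal H|\le2\pi_k\|q\|_\infty,\qquad|\partial_k\partial_l\mathcal H|\le2\pi_{kl}\|q\|_\infty .
$$

Also $\sum_k\psi_k\pi_k\le1$ and $\sum_{k<l}\psi_k\psi_l\pi_{kl}\le1$, since the summands are the probabilities of the possible last one or last two successes.

Let dots denote derivatives along a unit direction $z=(z_1,\dots,z_J)$. Each $\psi_k$ is a nonnegative function of $x_k$ with bounded Hessian, so $\|\nabla\psi_k\|^2\le C\psi_k$. Thus $|\dot\psi_k|\le C\sqrt{\psi_k}\|z_k\|$ and $|\ddot\psi_k|\le C\|z_k\|^2$. Cauchy–Schwarz gives

$$
\sum_k\pi_k|\dot\psi_k|\le C,\qquad\sum_{k<l}\pi_{kl}|\dot\psi_k\dot\psi_l|\le C,\qquad\sum_k|\ddot\psi_k|\le C .
$$

The sup norms of $q,\dot q,\ddot q$ are at most $Cb_i$. Hence each term in

$$
\dot H_i=\mathcal H(\psi,\dot q)+\sum_k\partial_k\mathcal H(\psi,q)\dot\psi_k,
$$

$$
\ddot H_i=\mathcal H(\psi,\ddot q)+2\sum_k\partial_k\mathcal H(\psi,\dot q)\dot\psi_k+\sum_k\partial_k\mathcal H(\psi,q)\ddot\psi_k+2\sum_{k<l}\partial_k\partial_l\mathcal H(\psi,q)\dot\psi_k\dot\psi_l
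$$

has absolute value at most $Cb_i$. ∎

### A.2 Other Supporting Proofs

**Proof of Corollary 3.2.** Let $\epsilon\le\zeta^2/(400n^2)$, and let $k\ge1$ be an integer. Replacing $\epsilon$ by $\epsilon/k$ multiplies $\nu$ by $k$.

For $a\le20n$ the set $\mathcal Q_\epsilon(a)$ is unchanged, so $\tau_{\epsilon/k}(a)\le k\tau_\epsilon(a)$. For $a\ge20n$, Lemma A.1 gives

$$
\tau_\epsilon(a)\ge\max\{A+1,\nu/2\},\qquad\tau_{\epsilon/k}(a)\le\max\{A+1,\lceil k\nu\rceil\}\le2k\tau_\epsilon(a).
$$

Hence $\Phi(\epsilon/k)\le2k^2\Phi(\epsilon)$. If $\sigma=0$, the estimation times do not depend on $\epsilon$ or $\zeta$ in this regime, and $\Phi(\epsilon/k)\le k\Phi(\epsilon)$.

For the upper bound, take $k=O(\log^2n)$. For the lower bound, apply Theorem 3.1 at a constant multiple of $\epsilon$ and take $k$ constant. Finally, $\tau_\epsilon(\infty)=\Theta(A+\nu)$, and $\nu\le40\Lambda_\epsilon$ is absorbed by the second term of $\Phi$. ∎

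**Proof of Lemma 4.1.** For each $i\ne o$ that has a time-respecting path to $o$, choose such a path that starts in the latest possible slot $t(i)$. Keep only its first link $(i,p(i))$, in that slot. Then either $p(i)=o$ or $t(p(i))>t(i)$.

The kept links therefore form a tree containing $S$, in which each non-root node transmits once, after all its children. Passing partial sums computes the linear combination. The transmitters in each slot are distinct, so by (F1)–(F2) the schedule remains feasible when time and all links are reversed. The reversed schedule delivers a vector from $o$ to the whole tree. ∎

**Proof of Lemma 4.2.** Take $o,\rho,U$ from Lemma A.1(b), and put $\tau=\tau_\epsilon(a)$. The open sets $\{\Gamma:R_\tau(w,\Gamma)<2\}$, $w\in\mathcal W_\tau$, cover the compact convex set $\mathcal Q_\epsilon(a)$. Choose a finite subcover.

For a continuous function that is affine in each argument on a product of compact convex sets, minimum and maximum may be exchanged [6]. So there is a distribution on the chosen vectors with $\mathbb E\,R_\tau(w,\Gamma)\le2$ for all $\Gamma\in\mathcal Q_\epsilon(a)$.

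The choice $\Gamma=400\,\mathbf 1_U\mathbf 1_U^\top$ shows that $w$ vanishes on $U$ with probability at most $0.18$. The choice $\Gamma=400\,\mathbf 1\mathbf 1^\top$ shows that $\mathbf 1^\top w<1/2$ with probability at most $0.02$. Condition on neither event occurring, so that $\mathbb E\,R_\tau\le2.5$, and return $w'=w/(\mathbf 1^\top w)$.

The support meets $U$, so the node at which it is gathered is within $\tau+\rho$ hops of $o$. Appending a shortest path gathers the support at $o$ in $s=2\tau+\rho$ slots.

Given vectors as in Definition 2, let $\Gamma$ be the Gram matrix of the vectors $(v_i-\bar v)/(2\sqrt\epsilon)$. Then $\Gamma\in\mathcal Q_\epsilon(a)$ and $\Gamma u=0$. Since $\mathbf 1^\top w'=1$,

$$
\Big\|\sum_iw'_iv_i-\bar v\Big\|^2+\frac{2\sigma^2}{Ks}\|w'\|^2
=4\epsilon\,w'^\top\Gamma w'+\frac{2\epsilon n\nu}s\|w'\|^2\le16\epsilon\,R_\tau(w,\Gamma).
$$

Taking expectations gives (1). ∎

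**Proof of Theorem 4.3.** An iteration of level $\ell$ uses at most $2s_\ell$ slots to send points, $2s_\ell$ to compute, and $s_\ell$ to collect. There are at most $N/2^\ell$ such iterations with $t\ge1$. Adding the iteration $t=0$ gives the slot count.

Let $e_t=g_t-\nabla f(x_t)$. At a level $\ell<h$, the vectors $v_i=\nabla f_i(x_t)-\nabla f_i(x_{t'})$ satisfy $\|v_i\|\le L\eta2^\ell=a_\ell\sqrt{\epsilon'}$. By Assumption 3, their variance across nodes is at most $4\zeta^2$. Conditioning on the past and applying (1) gives $\mathbb E\|e_t-e_{t'}\|^2\le40\epsilon'$. At level $h$, (1) gives $\mathbb E\|e_t\|^2\le40\epsilon'$.

The level of $t'$ exceeds that of $t$, so every $e_t$ is a sum of at most $h+1$ such terms. Hence $\mathbb E\|e_t\|^2\le40(h+1)^2\epsilon'=\epsilon/160$.

Smoothness gives $f(x_{t+1})\le f(x_t)-\eta\|g_t\|+\eta\|e_t\|+L\eta^2/2$. With $\mathcal E^2=\frac1N\sum_t\|e_t\|^2$, summation yields

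$$
\frac1N\sum_t\|g_t\|\le\frac{F_0}{\eta N}+\frac{L\eta}2+\mathcal E\le\frac{\sqrt\epsilon}4+\mathcal E .
$$

At least $N/2$ indices are eligible for output, so the selected index $\hat t$ has $\mathbb E\|e_{\hat t}\|^2\le2\,\mathbb E\,\mathcal E^2$. By Minkowski's inequality,

$$
\big(\mathbb E\|\nabla f(x_{\hat t})\|^2\big)^{1/2}\le\frac{\sqrt\epsilon}2+(2+\sqrt2)\sqrt{\epsilon/160}\le\sqrt\epsilon. \qquad∎
$$

**Proof of Corollary 4.4.** Each iteration of Algorithm 1 uses one tree in both directions. In the broadcast model, compatible links with distinct transmitters have distinct receivers. Every slot of Lemma 4.1 is therefore a matching, in either direction. The upper bound in Corollary 3.2 is attained by Algorithm 1, and the lower bound holds for all algorithms. ∎

**Proof of Corollary 4.5.** The value of $T^*$ is Theorem 5.1 with all nodes within distance 1 of each other.

For a fixed schedule, repeat Steps 1–3 of Appendix A.1.1 with $a=20$ and $\tau=\lfloor n/2\rfloor$, choosing a separate prior for each block. At least $n/2$ nodes are silent during phase $j$. Choose disjoint sets $U_1,U_2$, each of $\lfloor n/4\rfloor\ge n/7$ silent nodes, and use $\Gamma_0=400(\mathbf 1_{U_1}\mathbf 1_{U_1}^\top+\mathbf 1_{U_2}\mathbf 1_{U_2}^\top)$ for block $j$.

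A set gathered within this phase contains at most one silent node. It therefore misses $U_1$ or $U_2$, and it is uninformative because $400/49>1$. The priors are permutations of one another, so they share the same $\kappa$. Also $b_i\le41\le3\min\{a,\zeta\}$. Steps 1–3 use no other property of the priors. After rescaling the accuracy by a constant, they give $J\tau=\Omega(nLF_0/\epsilon)$. ∎

**Proof of Theorem 5.1.** Constants in this proof may depend on $\gamma$. Partition the plane into square cells of side $\gamma/2$, and let $n_z$ be the number of nodes in cell $z$. Each cell is a clique, so $n_z\le d_i$ for $i\in z$. The neighbors of a cell lie in $O(1)$ cells, and $n_zn_{z'}^p\le n_z^{1+p}+n_{z'}^{1+p}$. Hence

$$
cD_p^p\le\frac1n\sum_zn_z^{1+p}\le D_p^p\quad(p=1/3,\,2),\qquad D\le C\max_zn_z. \tag{6}
$$

*Lower bound.* Because of the guard zone, two nodes of one cell cannot transmit in the same slot. The support of any $w\in\mathcal W_\tau$ thus has at most $\tau$ nodes per cell. In particular $A\ge c(\Delta+D)$. Lemma A.1 gives $\Lambda_\epsilon\ge c(\nu+\bar\Delta/\log n)$.

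For a power of two $q$, let $U_q$ be the set of nodes in cells with $q\le n_z<2q$, and suppose $\mu=|U_q|/n>0$. A support has at most $\tau\mu n/q$ nodes in $U_q$. We use two tests, both with $a\le20n$.

- Test with $a^2I$, where $a=20\sqrt{n/\mu}$. Missing half of $U_q$ would give $R_\tau\ge200$. So $\tau\ge q/2$, and $\Lambda_\epsilon\ge\frac1{40}\sqrt{\mu q^2/n}$.
- Test with $a^2\mathbf 1_{U_q}\mathbf 1_{U_q}^\top$, where $a=20/\mu$. Then $\sum_{i\in U_q}w_i\ge\mu/2$, so $\|w\|^2\ge\mu q/(4\tau n)$ by Cauchy–Schwarz. The noise term forces $\tau^2\ge\nu\mu q/4$, and $\Lambda_\epsilon\ge\frac1{40}\sqrt{\nu\mu^3q}$.

By (6), for each $p\in\{1/3,2\}$ some $q$ has $\mu q^p\ge cD_p^p/\log n$. Hence $\Lambda_\epsilon\ge c\Psi/\log^{3/2}n$, and Corollary 3.2 gives the lower bound.

*Schedules.* Let $o$ attain $\bar\Delta$. Choose a head in each nonempty cell, with $o$ heading its own. Join two cells if a link joins them, and take a breadth-first tree of this bounded-degree graph from the cell of $o$.

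Conflicting links have transmitters within distance 3. So any set of links with $O(1)$ links starting in each cell can be scheduled in $O(1)$ slots by greedy coloring.

Suppose a set has at most $s$ nodes per cell, all in cells of depth at most $s$. It can be gathered at the heads in $O(s)$ slots. The heads then forward to their parents' heads one layer at a time, over at most three hops each. This gathers the set at $o$ in $O(s)$ slots.

*Samplers.* Given a finite $a$, put $s=\lceil a\Psi\rceil$ and $q=a^3D_{1/3}$. Keep the nonempty cells of depth at most $s$ with $n_z\le q$. Independently in each kept cell, choose $k_z=\min\{s,n_z\}$ nodes uniformly without replacement, and give each the weight $n_z/(nk_z)$.

By Markov's inequality, the discarded cells contain at most a fraction $\bar\Delta/s+(D_{1/3}/q)^{1/3}\le2/a$ of the nodes. The squared bias in (1) is therefore at most $4\epsilon$. The sampling variance is at most

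$$
\sum_{z:\,n_z>s}\frac{n_z^2a^2\epsilon}{n^2s}\le\frac{a^2D_2^2}{ns^2}\,\epsilon\le\epsilon .
$$

The kept cells satisfy $\frac1n\sum_zn_z^2\le q^{2/3}D_{1/3}^{1/3}=a^2D_{1/3}$. Hence $\|w\|^2\le(1+a^2D_{1/3}/s)/n$, and the noise term is at most $2\epsilon(\nu/s+\nu a^2D_{1/3}/s^2)\le4\epsilon$.

This gives an $(a,O(a\Psi))$-sampler. For $a=\infty$, the choice $w=u$ is a sampler of length $O(\Delta+D+\nu)$. Use these samplers at accuracy $\epsilon'$, which multiplies $\nu$ by $O(\log^2n)$. Since $\Delta+D\le2n$ and $\Psi\ge1/2$, Theorem 4.3 gives $O(\Delta+D+\log^4n\cdot\Psi LF_0/\epsilon)$ slots. ∎

**Proof of Theorem 5.2.** (a) Let $o$ attain $\bar\Delta$. For finite $a$, draw $k=\lceil a^2\rceil$ nodes independently and uniformly. Give each draw the weight $1/k$ if it is within distance $a\bar\Delta$ of $o$, and zero otherwise. The squared bias and the variance are each at most $\epsilon$.

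Route the $j$-th distinct retained node along a shortest path, without waiting, so that its message reaches $o$ in slot $\lceil a\bar\Delta\rceil+3j$. The distances of simultaneous transmitters from $o$ differ by at least 3, so no links conflict. The length is $O(a\bar\Delta+\min\{a^2,n\})=O(a(\bar\Delta+\sqrt n))$. For $a=\infty$, use $w=u$ and a spanning tree.

Theorem 4.3 gives the slot bound. The ratio follows from Corollary 3.2 and the bound $\Lambda_\epsilon\ge c\max\{1,\bar\Delta/\log n\}$ of Lemma A.1.

(b) We use the following result of Feige and Kilian [8]. For every fixed $\beta\in(0,1/2)$, unless NP = ZPP, no polynomial-time algorithm distinguishes $k$-vertex graphs with chromatic number at most $k^\beta$ from those with independence number at most $k^\beta$.

Fix an integer $t>\max\{6,6/\delta\}$, and let $X$ be such a graph for $\beta=1/t$. Create a left node $l_x$ and a right node $r_x$ for each $x\in V(X)^t$. Join $l_x$ to $r_y$ if $x=y$, or if $x_sy_s$ is an edge of $X$ for some coordinate $s$. Make the right nodes the leaves of a balanced binary tree. The resulting network has $n=3k^t-1$ nodes.

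Suppose $X$ can be colored with at most $k^{1/t}$ colors. Color each $x$ by its tuple of colors. The links $(l_x,r_x)$ within one class are compatible, so $k$ slots deliver all left nodes. The binary tree takes two slots per layer. Thus $\Lambda_\epsilon\le(A+1)/20=O_t(k)$.

Suppose instead that $X$ has independence number at most $k^{1/t}$. Consider one slot, and choose one active link for each transmitting left node.

- The tuples $x$ that use $(l_x,r_x)$ project to an independent set in each coordinate, so there are at most $k$ of them.
- Label every other chosen link $(l_x,r_y)$ by a triple $(s,x_s,y_s)$ such that $x_sy_s$ is an edge of $X$. If $(l_{x'},r_{y'})$ has the same label, then $l_x$ is adjacent to $r_{y'}$, which is a conflict. So there are at most $tk^2$ such links.

Testing with $400nI$, for which $a=20\sqrt n$, shows that the support misses at most $n/400$ nodes. It therefore contains at least half of the left nodes. Hence $\tau_\epsilon(a)\ge k^t/(2(k+tk^2))$ and $\Lambda_\epsilon=\Omega_t(k^{t/2-2})$.

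Since $LF_0/\epsilon\ge n$, Corollary 3.2 gives $T^*=\tilde\Theta(\Lambda_\epsilon LF_0/\epsilon)$. The values of $T^*$ in the two cases differ by a factor $\Omega_t(n^{1/2-3/t}/\log^2n)$. This exceeds $n^{1/2-\delta}$ for large $n$, so an approximation within that factor would distinguish the two cases. ∎
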